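# What a Truncated Context Can Remember: the Value of Window Policies in Decomposable Meta-Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decomposable task distribution, an agent passes repeatedly through a sequence of independent hidden sub-tasks. If its context is shorter than one pass, it never sees an earlier visit to its current sub-task, and adaptation appears impossible. However, the context contains the agent's own actions, which can carry information while they earn reward. We determine how much this is worth. For sub-tasks that are deterministic or are identified by one visit, the optimal return of a truncated-context policy is asymptotically the value of an explicit convex program. For identical deterministic sub-tasks, the program has one constraint: if the context covers a fraction $\kappa$ of a pass, the task may explain at most a fraction $\kappa$ of the action entropy. An agent that sees half a pass can guess independent binary goals with 89% accuracy. For small $\kappa$, the gain from adaptation is $\Theta(\sqrt\kappa)$, $\Theta(\kappa)$ or $e^{-\Theta(1/\kappa)}$, depending on the ties among optimal single-visit behaviors.

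## 1 Introduction

A meta-reinforcement learning (meta-RL) agent must carry what it discovers in one sub-episode into the next. Encoding a long history is expensive, so it is tempting to keep only a recent window. Rimon et al. (2024) identify this truncation as a weakness of Dreamer (Hafner et al., 2023), and their algorithm MAMBA encodes complete meta-episodes instead. They also introduce *decomposable task distributions* (DTDs), in which a task is a sequence of independent sub-tasks, such as rooms with hidden goals.

Together, these two ideas raise a question: **what is the best return that a truncated context permits on a DTD?**

Suppose that the window is shorter than a sub-episode. Every earlier visit in it then belongs to another sub-task, whose parameter is independent of the current one. It seems that the agent must explore each room anew. This reasoning overlooks the actions in the window, which were chosen from earlier windows. The agent can copy a discovery into its actions before it disappears, and copy it again later. The difficulty is that the same actions must also solve the sub-tasks in which they are played. When the amount to remember is proportional to the window length, this conflict affects the return at first order.

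Our contributions are:

1. We characterize the optimal return by a convex program (Theorem 1). The upper bound holds for every number of sub-tasks and sub-episodes. For deterministic or revealing sub-tasks, which may all be different, we give a policy that approaches it after a number of sub-episodes independent of the number of sub-tasks.
2. We show that short windows have exactly three possible scaling laws on identical deterministic sub-tasks (Theorem 3).
3. We extend the characterization to deterministic DTDs in which a steerable state carries over between sub-tasks (Proposition 4), and show that it can fail for arbitrary stochastic sub-tasks.

## 2 Background

We first define the task distributions (Sec. 2.1) and then the policies (Sec. 2.2). Information is measured in nats, except that $h_2$ denotes binary entropy in bits.

### 2.1 Problem Formulation

**Decomposable task distributions:** There are $K$ sub-tasks with independent parameters $\theta_i\sim f_i$. The priors are known and have full support. The parameters are drawn once, and the agent plays $E$ sub-episodes, each visiting sub-tasks $1,\dots,K$ in order. We number the visits $j=1,\dots,EK$.

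A visit lasts a fixed number of steps and produces a trajectory $\tau=(o_0,a_1,o_1,\dots,a_h,o_h)$, where observations include rewards. Its return is $r_i(\tau)\in[0,1]$. At least two actions are available at the first step. We write $x_t=(o_0,a_1,\dots,o_{t-1})$ for a partial trajectory, and call a deterministic map $u$ from partial trajectories to actions a *plan*.

Given the parameters and the past, playing $u$ in sub-task $i$ produces $\tau\sim P_i(\cdot\mid\theta_i,u)$. Thus each sub-task has a fixed entrance, as a room has a doorway. Appendix D relaxes this. The integer $B\ge2$ bounds the numbers of parameters, plans and trajectories of each sub-task.

**Regular sub-tasks:** A sub-task is *deterministic* if $\tau$ is a function of $(\theta,u)$. It is *revealing* if $\theta$ is a function of $\tau$. We call it *regular* if it is either. A deterministic sub-task may take many visits to identify, and a revealing one may have noisy dynamics.

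### 2.2 Window Policies

An *$\ell$-window policy* chooses each action from the time index, the current partial trajectory, the trajectories of the previous $\ell$ visits, and fresh randomness. Like MAMBA, it observes rewards and time. It has no other memory. Throughout,
$$1\le \ell<K,\qquad \kappa=\ell/K .$$
Let $V_{\ell,E}$ be the largest expected return per visit over such policies.

By sampling its actions in advance, we may view a policy as drawing a plan $u_j$ at the start of visit $j$, with a law that depends only on $(j,\tau_{j-\ell},\dots,\tau_{j-1})$. Conversely, any deterministic rule of this form is an $\ell$-window policy.

## 3 Method

Sec. 3.1 shows in an example how actions can store information. Sec. 3.2 states the characterization, and Sec. 3.3 describes the policy that attains it.

### 3.1 Comparing Copying and Coding

In **Doors**, each $\theta_i$ is a fair bit. A visit consists of one guess, which earns reward 1 if it is correct. The guess and the reward together reveal $\theta_i$. Every policy has accuracy $1/2$ in the first sub-episode.

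Let $K=2m$ and $\ell=m+b$, where $b$ is a proper divisor of $m$. Fix a map $\sigma:\{0,1\}^b\to\{0,1\}^b$, and split $\{1,\dots,m\}$ into consecutive blocks $J$ of length $b$. Consider the following policy.

1. In the first sub-episode, guess $\theta_i$ at door $m+i$. That visit now displays both $\theta_i$ and $\theta_{m+i}$.
2. On block $J$ of the second sub-episode, read $(\theta_J,\theta_{m+J})$ from those visits. Find the word $(z,\sigma(z))$ nearest to it in Hamming distance, and play $z$.
3. On block $m+J$, read $z$ from the past actions and play $\sigma(z)$.

Every read reaches back fewer than $m+b$ visits. With $b=1$ and $\sigma(z)=z$, the second-sub-episode accuracy is 75%.

A better choice is the extended Golay code in systematic form, with $b=12$. It has $1,24,276,2024,1771$ cosets of minimum weight $0,1,2,3,4$ (MacWilliams & Sloane, 1977). The accuracy is therefore $1-13732/(24\cdot4096)\approx86.0\%$.

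Finally, let $\sigma$ be random, and let $v$ be the size of a Hamming ball of radius $Db$ in $\{0,1\}^b$, where $D<1/2$. The probability that no word is within $Db$ of the target on both halves is $(1-v2^{-b})^v$. This vanishes as $b\to\infty$ if $h_2(D)>1/2$. For $1\ll b\ll m$, a window of about half a sub-episode thus approaches accuracy $1-h_2^{-1}(1/2)\approx89.0\%$.

The string $z$ is both a good guess for the present doors and a description of the later ones. Steps 2 and 3 are an instance of the two-controller cascade of Cuff & Zhao (2011). In general, the information must survive many such hand-overs, and the agent never sees all the parameters at once.

### 3.2 The Value of a Window

#### 3.2.1 A Convex Program

For each sub-task, choose a kernel $p_i(u\mid\theta)$, which describes an agent that knows the parameter. Under the law $f_i(\theta)p_i(u\mid\theta)P_i(\tau\mid\theta,u)$, define
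$$R_i=\mathbb E\,r_i(\tau),\qquad I_i=I(\theta;U),\qquad C_i=I(U;\tau\mid\theta).$$
Here $I_i$ is the information that this behavior needs about its own sub-task, and $C_i$ is the information that its trajectory can carry about others. Let $\mathcal W$ be the set of cyclic intervals of length $\ell$ in $\{1,\dots,K\}$, and set
$$
\Phi_\ell=\max_{p_1,\dots,p_K}\Big\{\frac1K\sum_{i=1}^K R_i\;:\;\sum_{i\notin w}I_i\le\sum_{i\in w}C_i\ \text{ for every }w\in\mathcal W\Big\}.\tag{1}
$$
In the kernel, $R_i$ is linear, $I_i$ is convex and $C_i$ is concave. So (1) is a convex program with at most $B^2K$ variables.

**Theorem 1.** *For every DTD of Sec. 2.1 and every $E$, we have $V_{\ell,E}\le\Phi_\ell$. If all sub-tasks are regular, then for a universal constant $c$,*
$$
V_{\ell,E}\ \ge\ \Phi_\ell-\frac{cB}{\kappa}\left[\Big(\frac{\ln K}{K}\Big)^{1/3}+\frac1{\sqrt E}\right].
$$

The two bounds are proved in Appendices A and B. The constraints can be rewritten as
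$$\sum_{i=1}^K I_i\le\min_{w\in\mathcal W}\sum_{i\in w}(I_i+C_i).\tag{2}$$
One stretch of $\ell$ sub-tasks whose trajectories carry little information therefore limits adaptation in *all* the sub-tasks.

**Corollary 2.** *If the sub-tasks and their priors are identical, then*
$$\Phi_\ell=\varphi(\kappa):=\max_p\{R:(1-\kappa)I\le\kappa C\}.$$
*If they are also deterministic, $\varphi(\kappa)$ is the largest return of a task-aware policy $\pi(a\mid x,\theta)$ satisfying*
$$\sum_t I(\theta;a_t\mid x_t)\ \le\ \kappa\sum_t H(a_t\mid x_t).\tag{3}$$

#### 3.2.2 Short Windows

For a deterministic sub-task, let $r(\theta,u)$ be the return of plan $u$, and define
$$V_0=\max_u\mathbb E\,r(\theta,u),\qquad V_1=\mathbb E\max_u r(\theta,u).$$
These are the values without adaptation and with full knowledge. Call a plan *prior-optimal* if it attains $V_0$.

**Theorem 3.** *Fix a deterministic sub-task with $V_1>V_0$. As $\kappa\to0$, the gain $\varphi(\kappa)-V_0$ is:*

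- *(a) $\Theta(\sqrt\kappa)$, if two prior-optimal plans have different returns for some $\theta$;*
- *(b) $\Theta(\kappa)$, if (a) does not apply but two prior-optimal plans have different trajectories for some $\theta$;*
- *(c) $e^{-\Theta(1/\kappa)}$ otherwise.*

*The constants depend on the sub-task and its prior.*

The proof is in Appendix C. Ties let the agent write at no cost in return. Without them, it must signal through rare deviations.

### 3.3 RELAY: an Asymptotically Optimal Window Policy

We now describe the policy behind Theorem 1. It has three components.

**Playing a codeword:** The agent selects a sequence of plans from a fixed codebook. The codebook is large enough to contain a sequence suited to the parameters. By (2), it is also small enough that every window nearly identifies the selected sequence. The agent decodes its own recent behavior and plays the next plan, which refreshes the stored information.

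**Maintaining a small register:** The agent gives up the reward in a small fraction of the sub-tasks, and uses its first action there to rewrite a register. Short tags in this register remove the remaining decoding ambiguity.

**Installing one group at a time:** Selecting a codeword requires the parameters, which need not fit in the window. We split the sub-tasks into randomly interleaved groups with separate codebooks. The agent identifies one group inside the register and plays its codeword for one sub-episode. The codeword then sustains itself, and the workspace is free for the next group. Random interleaving gives every group its share of every window, even when the sub-tasks differ.

## 4 Examples

This section evaluates the formula and examines its scope. All numbers are analytical.

**Doors:** At error rate $D\le1/2$, Fano's inequality gives $I(\theta;a)\ge(1-h_2(D))\ln2$, and $H(a)\le\ln 2$. Symmetric errors attain both bounds, so (3) yields
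$$\varphi(\kappa)=1-h_2^{-1}(1-\kappa).$$

| Window fraction $\kappa$ | $\to0$ | 0.1 | 0.25 | 0.5 | $\to1$ |
|---|---|---|---|---|---|
| Limiting optimal accuracy | 50% | 68% | 79% | 89% | 100% |

The error $1-\varphi$ is the distortion–rate function of a fair bit at rate $\kappa$. In the limit, the window agent guesses as well as it could from the best $\ell$-bit summary of the task, supplied for free.

**Sensitivity to ties:** Fair doors fall under case (a) of Theorem 3. If $\Pr(\theta=1)=0.6$, they fall under (c). Adding a duplicate of the action "guess 1" moves them to (b). The duplicate has no effect on the value of a full-history agent, but changes the gain of a short-window agent from exponentially small to linear.

**Is regularity needed?** Some assumption is. Let $\theta$ be uniform on $\{0,1\}^d$, and let each visit display a uniformly random coordinate whose bit the agent must guess. Take $\ell=K-1$ with $K>d$. Mixing the correct plan with a uniformly random plan at rate $d/(K-1)$ is feasible in (1), so $\Phi_\ell\to1$ as $K\to\infty$.

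On the other hand, a window contains only $2\ell$ bits besides the displayed coordinates, which are independent of the parameters. Apply the argument for (5) in Appendix A to a whole sub-episode, without conditioning on $\theta_W$. It shows that the plans have on average at most $2\ln2$ nats of information about their sub-tasks. Since the bits are independent, this is at most $(2\ln 2)/d$ per coordinate. Pinsker's inequality gives $V_{\ell,E}\le\frac12+\sqrt{(\ln2)/d}$.

**Limitations:** Our results concern what a window policy can represent. We do not claim that gradient training finds these codes, and RELAY's codebooks are exponentially large. Dreamer truncates its training sequences but may keep a longer recurrent state when acting, whereas we impose the truncation when acting. The lower bound is informative only for large $K$ and $E$, and we do not determine the value for general fixed $E$.

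## 5 Related Work

**Finite windows in RL:** Rimon et al. (2024) study truncation empirically, and their theory for DTDs concerns the number of training tasks. Window policies are near-optimal under filter stability or observability (Kara & Yüksel, 2022; Golowich et al., 2023). Those conditions make old evidence dispensable, whereas here all direct evidence from earlier visits lies outside the window. Kutay et al. (2026) give examples in which recent-window controllers are suboptimal. Zou et al. (2026) and Guo & Guo (2026) give rate–distortion analyses of an explicit memory with a given budget. In (1), the budget is produced by the behavior being optimized.

**Actions as memory:** The idea of storing information in one's own choices is old. It appears in finite-memory bandits (Robbins, 1956; Cover, 1968), in RL with memory-setting actions (Peshkin et al., 1999), and in repeated games with bounded recall (Lehrer, 1988; Peretz, 2012). Our register (Lemma 6) is a version of it.

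**Communication through actions:** The closest results are those of Gossner et al. (2006) and Cuff & Zhao (2011). They characterize, by entropy inequalities, the coordination achievable when a player who knows an i.i.d. source signals to another through payoff-relevant actions. Sokota et al. (2022) embed an external message in MDP trajectories. Theorem 1 treats an agent that must discover its own message and preserve it through every position of a sliding window, across different multi-step sub-tasks. We know of no earlier characterization for this setting. Using one codeword for both compression and transmission is the principle of hybrid coding (Minero et al., 2015), and selecting it by rejection sampling is also standard (see Harsha et al., 2010).

**Information-regularized policies:** The Lagrangian of (3) combines an entropy bonus with a KL penalty toward a task-independent policy. Teh et al. (2017) proposed an objective of this form for multi-task transfer. Corollary 2 gives the ratio of its two weights an operational meaning, namely $\kappa:(1-\kappa)$.

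## 6 Conclusion

We determined the asymptotic value of a context shorter than one sub-episode in regular decomposable task distributions. Such a context supports substantial adaptation, and its limit is set by the information that rewarding behavior can carry. Encoding full meta-episodes, as MAMBA does, removes both this limit and the need to discover a code. The value for general stochastic sub-tasks remains open.

## Appendix A: The Upper Bound

Fix an $\ell$-window policy. In this appendix, $\theta_j$ denotes the parameter of the sub-task played at visit $j$. Put
$$\alpha_j=I(\theta_j;u_j),\qquad \beta_j=I(u_j;\tau_j\mid\theta_j).$$

**One window:** Let $W$ be $\ell$ consecutive visits, and let $F$ be a run of at most $K-\ell$ visits immediately after them. These visits belong to distinct sub-tasks, so their parameters are independent. By the chain rule,
$$
I(\theta_F;\tau_W\mid\theta_W)=\sum_{j\in W}I(\theta_F;\tau_j\mid\theta_W,\tau_{W,<j})
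\le\sum_{j\in W}\big[H(\tau_j\mid\theta_j)-H(\tau_j\mid\theta_j,u_j)\big]=\sum_{j\in W}\beta_j.\tag{4}
$$
The inequality holds because conditioning reduces entropy, and $\tau_j$ depends on the parameters and the past only through $(\theta_j,u_j)$.

For $j\in F$, the plan $u_j$ can be generated from $(\tau_W,\theta_{F,<j})$ and fresh randomness, by simulating the earlier visits of $F$. Data processing and independence give
$$\alpha_j\le I(\theta_j;\tau_W,\theta_W,\theta_{F,<j})=I(\theta_j;\tau_W\mid\theta_W,\theta_{F,<j}).$$
Summing over $F$,
$$\sum_{j\in F}\alpha_j\le I(\theta_F;\tau_W\mid\theta_W).\tag{5}$$

**All windows:** Fix $w\in\mathcal W$. The visits to sub-tasks outside $w$ form maximal runs of length at most $K-\ell$. A run with fewer than $\ell$ visits before it lies in the first sub-episode, where $\alpha_j=0$. Every other run immediately follows $\ell$ visits to $w$, and these sets of visits are disjoint. By (4) and (5), the sum of $\alpha_j$ over visits outside $w$ is at most the sum of $\beta_j$ over visits to $w$.

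Let $p_i$ be the average, over the $E$ visits to sub-task $i$, of the conditional law of $u_j$ given its parameter. By convexity, $I_i$ is at most the corresponding average of $\alpha_j$. By concavity, $C_i$ is at least the average of $\beta_j$. Hence $(p_i)$ is feasible in (1). By linearity, its objective equals the policy's return per visit. ∎

## Appendix B: The Lower Bound

### B.1 Two Lemmas

The first lemma ensures that decoding does not require knowledge of the parameters in the window.

**Lemma 5.** *For a regular sub-task, any kernel can be replaced by one with the same law of $(\theta,\tau)$, the same $C$, no larger $I$, and*
$$I(U;\tau)=I+C.\tag{6}$$
*In the deterministic case, both sides of (6) then equal $\mathsf H:=\sum_tH(a_t\mid x_t)$.*

*Proof.* We always have $I+C=I(U;\theta,\tau)$. For a revealing sub-task, this already equals $I(U;\tau)$.

For a deterministic sub-task, $C=H(\tau\mid\theta)=\sum_tH(a_t\mid x_t,\theta)$. Thus $C$ and $\mathsf H$ depend only on the law of $(\theta,\tau)$. Since $a_t=U(x_t)$, every kernel satisfies
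$$I+C\ge I(U;\tau)\ge\sum_tI(U;a_t\mid x_t)=\mathsf H.\tag{7}$$

Let $\pi(a\mid x,\theta)$ and $\pi_0(a\mid x)$ be the conditional action laws under the given kernel, defined arbitrarily on null events. Construct a new kernel $p'$ as follows. Given $\theta$, sample a trajectory from the original law and let the plan agree with it. At every other partial trajectory $x$, draw the plan's action independently from $\pi_0(\cdot\mid x)$. By determinism, the plan reproduces the sampled trajectory, so the law of $(\theta,\tau)$ is preserved.

Let $Q(u)=\prod_x\pi_0(u(x)\mid x)$. On the support of $p'$,
$$\frac{p'(u\mid\theta)}{Q(u)}=\prod_t\frac{\pi(a_t\mid x_t,\theta)}{\pi_0(a_t\mid x_t)},$$
with the product taken along the trajectory of $(\theta,u)$. Hence $I'\le\mathbb E\,\mathrm{KL}(p'(\cdot\mid\theta)\|Q)=\mathsf H-C$. By (7) this is at most $I$, and (7) holds with equality for $p'$. ∎

*Proof of Corollary 2.* Summing the constraints of (1) gives $(K-\ell)\sum_iI_i\le\ell\sum_iC_i$. The average of the kernels is therefore feasible for $\varphi$, with the same objective. Conversely, a kernel feasible for $\varphi$ can be used in every sub-task. In the deterministic case, (7) and Lemma 5 show that the least $I$ compatible with a given task-aware policy is $\mathsf H-C=\sum_tI(\theta;a_t\mid x_t)$. Substituting this value gives (3). ∎

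**Lemma 6.** *Let a set $S_0$ of sub-tasks meet every $w\in\mathcal W$ in at least $2s$ elements. Consider an agent with a register $z_j\in\{0,1\}^s$, where $z_1=0$ and $z_{j+1}=\Gamma(j,z_j,\tau_j)$, and where $\Gamma$ ignores the trajectories of $S_0$. Suppose that its plan is a function of $j$, $z_j$ and the window. Then an $\ell$-window policy can compute $z_j$ and follow this rule at all visits outside $S_0$.*

*Proof.* Split the visits to $S_0$ into consecutive batches of $s$. During a batch, use one of two first actions per visit to write out the value that the register had at the batch's first visit.

We check by induction on $j$ that the required values can be computed. If $j\le\ell+1$, the whole history is visible. Otherwise, the window contains $2s$ consecutive visits to $S_0$, and hence a complete batch. Read the register's value at the start of that batch, and apply $\Gamma$ to the visible trajectories. This recovers all subsequent values up to $z_j$, including the one being written by the current batch. ∎

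### B.2 The Construction

**Reductions:** In a deterministic sub-task, merge parameters that give the same trajectory under every plan. This leaves $V_{\ell,E}$ unchanged. It cannot decrease $\Phi_\ell$, because it preserves $R$, cannot increase $I$, and cannot decrease $C=H(\tau\mid\theta)$.

We may also assume $E\le K$. For larger $E$, restart the policy on consecutive runs of between $\lfloor K/2\rfloor$ and $K$ sub-episodes. The resulting term $\lfloor K/2\rfloor^{-1/2}$ is $O((\ln K/K)^{1/3})$.

By Lemma 5, fix an optimizer of (1) that satisfies (6) in every sub-task. Let $q_i$ be the marginal law of its plan $U_i$.

**Parameters:** Let $c_0\ge1$ be a universal constant fixed below, and put
$$
G=\Big\lfloor\min\big\{(K/\ln K)^{1/3},\sqrt E\big\}\Big\rfloor,\qquad
\delta=\frac{4c_0B}{\kappa G},\qquad
\Delta=\frac{(4B+9)K}{G^2}.
$$
It suffices to prove $V_{\ell,E}\ge\Phi_\ell-O(\delta)$, so assume $\delta\le1/2$. Then $G\ge8B$ and $GB\le E$. Since $K/G^3\ge\ln K$, we also have $e^{-\Delta}\le K^{-5}$.

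Independently place each sub-task in $S_0$ with probability $\delta$, and in each of $S_1,\dots,S_G$ with probability $\nu=(1-\delta)/G$. Set
$$\mu=\nu\sum_iI_i\le (K/G)\ln B.$$

**Codebooks:** For each $g\ge1$, draw $M=2^{\lceil(\mu+2\Delta)/\ln2\rceil}$ independent codewords from $\bigotimes_{i\in S_g}q_i$. Give each an independent uniform mark in $[0,1]$ and an independent uniform tag of $\lceil4\Delta/\ln2\rceil$ bits.

**Encoder:** Given $\theta_{S_g}$, let
$$\Lambda(u)=\prod_{i\in S_g}\frac{p_i(u_i\mid\theta_i)}{q_i(u_i)}.$$
Accept a codeword $u$ if its mark is less than $\Lambda(u)e^{-\mu-\Delta}$ and $\Lambda(u)\le e^{\mu+\Delta}$. Let $n_g$ be the first accepted index. If there is none, the encoder *fails* and sets $n_g=1$.

**Decoder:** Let $y_i(u,\tau)=\ln[\Pr(U_i=u\mid\tau)/q_i(u)]$, computed under the optimizer. The value $-\infty$ is allowed, and is also assigned to null trajectories. If the window covers $w$, the *score* of a codeword $u$ is $\sum_{i\in S_g\cap w}y_i(u_i,\tau_i)$. Given a tag, the decoder returns the unique index with that tag and score at least $\mu-\Delta$. If there is no unique such index, it returns 1.

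**Schedule:** The first $GB$ sub-episodes form $G$ stages of $B$ sub-episodes each. The agent treats $S_g$ as follows.

1. Before stage $g$, it plays fixed plans.
2. In the first $B-1$ sub-episodes of stage $g$, its register holds the parameters not yet excluded for each $i\in S_g$. One visit identifies a revealing sub-task. In a deterministic one, the agent plays a plan separating two remaining parameters, which excludes at least one of them. So $\theta_{S_g}$ is known after these sub-episodes.
3. It stores $n_g$ and its tag, and plays that codeword in the last sub-episode of the stage.
4. After the stage, it keeps only the tag. At each visit to $S_g$, it decodes and plays the corresponding coordinate of the decoded codeword.

**Register size:** If every $S_g$ with $g\ge1$ has at most $2K/G$ elements, the candidate sets take at most $2BK/G$ bits. One index and all $G$ tags take $O(\mu+G\Delta+G)=O(BK/G)$ bits. These bounds do not involve $c_0$, so we can fix $c_0$ such that the total is $s\le c_0BK/G$.

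Each $w$ contains on average $\delta\ell=4c_0BK/G\ge4s$ elements of $S_0$. By Chernoff's bound, the probability that some group is too large, or that some $w$ contains fewer than $2s$ elements of $S_0$, is at most
$$Ge^{-K/(3G)}+Ke^{-\delta\ell/8}\le K^{-3}.$$
Here we used $K/G\ge G^2\ln K$ and $G\ge16$. Outside this event, Lemma 6 implements the agent as a window policy. On this event, use any window policy.

### B.3 Analysis

**Concentration:** Consider a *reference experiment* in which the triples $(\theta_i,U_i,\tau_i)$ are drawn from the optimizer, independently of one another and of the partition. Put
$$X_i=\ln\frac{p_i(U_i\mid\theta_i)}{q_i(U_i)},\qquad Y_i=y_i(U_i,\tau_i).$$
Then $\mathbb EX_i=I_i$, and $\mathbb EY_i=I_i+C_i$ by (6). For $Z\in\{X_i,Y_i\}$, we have $\mathbb Ee^{Z}\le\mathbb E[1/q_i(U_i)]\le B$ and $\mathbb Ee^{-Z}\le1$. Hence $\mathbb Ee^{|Z|}\le B+1$.

For $|t|\le1/2$, Taylor's theorem and $z^2\le8e^{|z|/2}$ give $e^{tz}\le1+tz+4t^2e^{|z|}$. Therefore
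$$\mathbb E\exp\big(tZ\mathbf 1\{i\in S_g\}\big)\le\exp\big(t\nu\,\mathbb EZ+4(B+1)t^2/G\big).$$
Take $t=\pm1/G$. A sum of at most $K$ independent such terms deviates from its mean by more than $\Delta$, in a given direction, with probability at most
$$\exp\big(-\Delta/G+4(B+1)K/G^3\big)=e^{-5K/G^3}\le K^{-5}.$$
By (2), $\nu\sum_{i\in w}\mathbb EY_i\ge\mu$. Thus, for every $g\ge1$ and $w\in\mathcal W$,
$$
\Pr\Big(\sum_{i\in S_g}X_i>\mu+\Delta\Big)\le K^{-5},\qquad
\Pr\Big(\sum_{i\in S_g\cap w}Y_i<\mu-\Delta\Big)\le K^{-5}.\tag{8}
$$

**Encoding:** Condition on the partition and the parameters. Let $\zeta$ be the probability of $\Lambda(U)>e^{\mu+\Delta}$ under $\bigotimes_{i\in S_g}p_i(\cdot\mid\theta_i)$. Each codeword is accepted with probability $a=(1-\zeta)e^{-\mu-\Delta}\le1/2$. The encoder fails with probability
$$(1-a)^M\le\exp\big(-(1-\zeta)e^\Delta\big)\le\zeta+\exp(-e^\Delta),$$
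where the last step uses convexity in $\zeta\in[0,1]$.

On success, the selected codeword has the reference law conditioned on $\Lambda\le e^{\mu+\Delta}$. This is at total variation distance $\zeta$ from the reference law. Since $\mathbb E\zeta\le K^{-5}$ by (8), there is a coupling with the reference experiment, sharing the partition and the parameters, for which
$$\Pr\big(\text{the encoder fails or its codeword differs from }U_{S_g}\big)\le3K^{-5}.\tag{9}$$

**Decoding:** Consider the *ideal run*, in which the agent always uses the true indices $n_g$. Fix a visit to $S_g$ after stage $g$. Since $\ell<K$, its window contains each sub-task of some $w$ exactly once, and all its visits to $S_g$ used the selected codeword. By (8) and (9), the probability that the encoder fails or this codeword scores below $\mu-\Delta$ is at most $4K^{-5}$.

Now suppose that the encoder succeeds. Condition on the partition, the parameters, $n_g$, its codeword and tag, and the window's trajectories in $S_g$. A later codeword still has law $\bigotimes q_i$. An earlier one is conditioned only on rejection, so its law is at most $(1-a)^{-1}\le2$ times $\bigotimes q_i$. Their tags remain uniform and independent.

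Under $\bigotimes q_i$, the exponential of the score has mean at most 1. By Markov's inequality and a union bound, some wrong index has the right tag and passes the threshold with probability at most
$$M\cdot2e^{-(\mu-\Delta)}\cdot e^{-4\Delta}\le4e^{-\Delta}\le4K^{-5}.$$

There are at most $EK\le K^2$ window positions and $G\le K$ groups. Hence every decoding in the ideal run is correct, except with probability $8K^{-2}$. Outside $S_0$, the actual and ideal runs can be coupled to agree until the first incorrect decoding. Including the event of a bad partition, they agree throughout except with probability $9K^{-2}$.

**Return:** Returns are nonnegative. By (9), summed over groups, each visit to sub-task $i$ after the last stage of the ideal run earns at least $(1-\delta)R_i-3GK^{-5}$ in expectation. The stages occupy a fraction $GB/E\le B/G\le\delta$ of the visits. Averaged over the partition and the codebooks, the policy's return per visit is therefore at least
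$$\Phi_\ell-2\delta-12K^{-2}=\Phi_\ell-O(\delta).$$
Some fixed partition and codebooks attain this average, and they define a deterministic $\ell$-window policy. This proves Theorem 1. ∎

## Appendix C: Proof of Theorem 3

Fix a prior-optimal plan $u^*$, and let $u_\theta$ maximize $r(\theta,\cdot)$. Assume $\kappa\le1/2$. Every feasible kernel satisfies
$$I\le2\kappa C\le2\kappa\ln B,\tag{10}$$
and every kernel with $I\le\kappa C$ is feasible.

**Upper bounds:** Fix a feasible kernel. Let $q$ be the law of $U$, let $\rho_u$ be the posterior of $\theta$ given $U=u$, and let $D_u=\mathrm{KL}(\rho_u\|f)$. Then $I=\sum_uq(u)D_u$, and
$$R-V_0=\sum_uq(u)\,\mathbb E_{\rho_u}\big[r(\theta,u)-r(\theta,u^*)\big].\tag{11}$$
Put $\gamma_u=V_0-\mathbb E_fr(\theta,u)\ge0$. By Pinsker's inequality, the inner expectation is at most $\sqrt{2D_u}-\gamma_u$. Thus $R-V_0\le\sqrt{2I}=O(\sqrt\kappa)$, which is the upper bound in (a).

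In cases (b) and (c), prior-optimal plans contribute zero to (11). Let $\varepsilon$ be the total probability of the other plans, and let $\gamma>0$ be their smallest gap $\gamma_u$. By Cauchy–Schwarz,
$$R-V_0\le\sqrt{2\varepsilon I}-\gamma\varepsilon\le I/(2\gamma)=O(\kappa).\tag{12}$$
This is the upper bound in (b).

In case (c), suppose that $R>V_0$. Then $\varepsilon>0$, and (12) gives $I\ge\gamma^2\varepsilon/2$. Whenever the plan is prior-optimal, the trajectory is determined by $\theta$. Hence
$$C=H(\tau\mid\theta)\le h_2(\varepsilon)\ln2+\varepsilon\ln B\le\varepsilon\ln(eB/\varepsilon).$$
With (10), this gives $\varepsilon\le eB\exp(-\gamma^2/(4\kappa))$. Finally, $R-V_0\le\varepsilon$ by (11).

**Lower bound in (a):** Take prior-optimal $u,u'$ for which $d(\theta)=r(\theta,u)-r(\theta,u')$ is not identically zero. Note that $\mathbb Ed=0$. Play $u$ with probability $\frac12+\eta d(\theta)$ and $u'$ otherwise, where $\eta\le1/4$. The gain is $\eta\,\mathbb Ed^2$. Bounding KL by $\chi^2$ gives $I\le4\eta^2$. The two trajectories differ for some $\theta$, so $C$ is bounded below by a positive constant. A small constant multiple of $\sqrt\kappa$ is therefore a feasible $\eta$.

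**Lower bound in (b):** With probability $\eta\le1/2$, play $u_\theta$. Otherwise, choose uniformly between two prior-optimal plans whose trajectories differ for some $\theta$. The gain is $\eta(V_1-V_0)$. Convexity gives $I\le\eta\ln B$, and concavity bounds $C$ below by a positive constant. A small constant multiple of $\kappa$ is a feasible $\eta$.

**Lower bound in (c):** Play $u_\theta$ with probability $\eta$ and $u^*$ otherwise. Again the gain is $\eta(V_1-V_0)$, and $I\le\eta\ln B$. Since $V_1>V_0$, the two trajectories differ at some $\theta_0$, so $C\ge f(\theta_0)\,\eta\ln(1/\eta)$. The choice $\eta=B^{-1/(\kappa f(\theta_0))}$ is feasible. ∎

## Appendix D: Carrying the State Between Sub-Tasks

In the definition of Rimon et al. (2024), a sub-task begins in the state where the previous one ended. Suppose now that deterministic sub-tasks share a finite state space with at least two states, and that the state is reset to a fixed one only between sub-episodes. The bound $B$ counts trajectories from all entry states. Assume that the sub-tasks are *steerable*: in each of them, any state can be led to any other by a plan that works for all parameters. This holds, for example, when only the rewards are hidden and the agent has time to reach any state and wait there.

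Let $K=kK'$ and $\ell=kn$, where $k\ge2$ and $2\le n<K'$. Form the *block DTD* by treating each $k$ consecutive sub-tasks as one, with an extra first action that chooses the entry state. Divide its returns by $k$. This is a deterministic DTD in the sense of Sec. 2.1. Let $\Phi^+_n$ be the value of its program (1).

**Proposition 4.** *There is a constant $c'$, depending only on $k$ and $B$, such that*
$$
\Phi_n^+-\frac{1+\log_2B}{k}-\frac{c'}\kappa\left[\Big(\frac{\ln K}K\Big)^{1/3}+\frac1{\sqrt E}\right]\ \le\ V_{\ell,E}\ \le\ \Phi_n^+.
$$

*Proof.* An $\ell$-window policy can be run in the block DTD with window $n$, by always choosing the entry state that the original environment would supply. Theorem 1 gives the upper bound.

For the lower bound, form a *shortened* DTD by deleting the first sub-task of each block. The first action now chooses the entry state of the second sub-task, and returns are still divided by $k$. A deterministic $(n-1)$-window policy for this DTD can be run in the original environment with window $\ell$, using the deleted sub-task to steer. By Theorem 1, it remains to compare the shortened program $\Phi^\circ_{n-1}$ with $\Phi^+_n$.

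Take an optimizer for $\Phi^+_n$ and consider one block, with quantities $R,I,C$. Write its parameter as $(\theta_1,\theta')$ and its trajectory as $(\tau_1,\tau')$, separating the first sub-task. Given $\theta'$, sample $\theta_1$ and the plan $U$. Let $U'$ choose the final state of $\tau_1$ and then continue as $U$ would after $\tau_1$. This shortened kernel satisfies
$$R'\ge R-1/k,\qquad I'\le I(\theta';U\mid\theta_1)\le I,\qquad C'=H(\tau'\mid\theta')\ge C-\ln B.$$
With probability $\eta$, use uniformly random actions instead. These have $I=0$ and $C\ge k\ln2$. The mixture therefore satisfies
$$R''\ge R-1/k-\eta,\qquad I''\le(1-\eta)I,\qquad C''\ge(1-\eta)C-\ln B+\eta k\ln2.$$

Every block has $I+C\le2k\ln B$. Extending an interval $w$ of $n-1$ blocks by one block thus gives
$$\sum_{i\notin w}I_i\le\sum_{i\in w}C_i+2k\ln B.$$
The mixed kernels are consequently feasible for $\Phi^\circ_{n-1}$ when
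$$\eta=\Big(\frac1k+\frac2{n-1}\Big)\log_2B.$$
Hence $\Phi^\circ_{n-1}\ge\Phi^+_n-1/k-\eta$, which also holds trivially if $\eta>1$. Since $(n-1)/K'\ge\kappa/2$, both the term involving $1/(n-1)$ and the error of Theorem 1 are absorbed into the last term of the claim. ∎
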